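\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\case}[1]{\smallskip\noindent\underline{Case (#1):}}

\begin{document}

\begin{frontmatter}
\title{Connected weighted consensus division of 3-connected graphs, up to six vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whatever their entitlements, two agents can cut a circular cake into two arcs that both regard as worth exactly those entitlements.

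We prove a counterpart for every 3-connected graph whose vertices are the goods. For any two additive valuations and any $t\in[0,1]$, the vertices can be partitioned into two connected pieces that become an exact consensus division in the ratio $t:(1-t)$ once fractions of at most six vertices change hands. The bound depends neither on the graph nor on $t$. Soltan, Yannakakis and Zussman proved a result of this kind for $t=1/2$, using a symmetry that other ratios lack.

For 2-connected graphs we obtain two connected pieces that are weighted proportional up to five vertices. It follows that a connected continuous graphical cake always has a weighted proportional division into two disjoint connected pieces if and only if it has no cut point. Neither connectivity assumption can be lowered, and for consensus among three agents no fixed connectivity suffices for all ratios.
\end{abstract}
\end{frontmatter}

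\section{Introduction}

Suppose that two agents, who value the parts of a resource differently, are entitled to fractions $t$ and $1-t$ of it. A division is \textbf{weighted proportional} if each agent thinks that her own piece is worth at least her entitlement. It is a \textbf{weighted consensus division} if both think that the pieces are worth exactly $t$ and $1-t$. On a circular cake the stronger requirement can be met with one arc for each agent. For $t=1/2$ this is Austin's moving knife procedure \cite{Au}, and for general $t$ it is a case of the Stromquist--Woodall theorem \cite{SW}; see also \cite{BJK}.

Many resources are networks. Bei, Elkind, Segal-Halevi and Suksompong \cite{BESS} studied cakes formed by the edges of a graph, and determined when two agents with equal entitlements are guaranteed connected proportional pieces. Hanke and Pires \cite{HP} carried weighted consensus division over to such cakes by mapping a circle onto the graph. On a connected graph of radius $r$, their method gives each agent up to $r+2$ connected pieces. Their work prompts the question that we address: which networks, like the circle, allow \emph{one} piece per agent for all entitlements?

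We work mainly in the model of Bouveret et al.\ \cite{BCEIP}, where the goods are the vertices of a graph and a piece must induce a connected subgraph. The vertices might be plots of land or the nodes of a power grid. Edge cakes are approximated by fine subdivisions. Unlike in \cite{BESS,HP}, the two agents cannot both use the same junction to connect their pieces.

For a single valuation, a 2-connected graph can be split into connected pieces in any ratio, up to one vertex, by cutting an $st$-numbering \cite{LEC}; the Gy\H{o}ri--Lov\'asz theorem \cite{G,L} extends this to more pieces. Bil\`o et al.\ \cite{Bi} use the same orderings to get envy-freeness up to one good for two agents with equal entitlements. The result closest to ours is due to Soltan, Yannakakis and Zussman \cite{SYZ}. They show that a 3-connected graph has a partition into two connected pieces that halves both the number of vertices and a given weight function, up to one vertex. Their proof rotates a line through a convex embedding of the graph, and uses the fact that half a turn exchanges the two pieces. This works only for the ratio $1/2$. We know of no earlier result giving a bounded error for all ratios on all 3-connected graphs.

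Our proof has two parts. We construct a lottery over nearly connected shares, each worth exactly $t$ to the first agent, in which every vertex has expected share $t$. We then show that in a 3-connected graph the outcomes of this lottery can be deformed into one another. This plan follows the classical argument for the circle. Javaheri \cite{J} uses the same plan to find one connected piece of an edge cake, with no condition on its complement, in Eulerian graphs and in some other cases. The main new ingredient here is the lottery, which exists for every 2-connected graph.

Section \ref{sec:setup} fixes the model and Section \ref{sec:strands} contains the main construction. The results, all for additive valuations and arbitrary entitlements, are as follows:
\begin{itemize}
\item On a 2-connected graph, two agents can be given connected pieces that are weighted proportional up to five vertices (Section \ref{sec:two}). On general connected graphs no constant suffices.
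\item A connected continuous graphical cake guarantees two agents disjoint, connected, weighted proportional pieces if and only if it has no cut point (Section \ref{sec:two}).
\item On a 3-connected graph, two agents can be given connected pieces that form a weighted consensus division up to six vertices (Theorem \ref{main}, our main result). No constant suffices on 2-connected graphs, or for three valuations on graphs of any fixed connectivity (Section \ref{sec:three}).
\end{itemize}

\noindent We do not know the best constants that can replace five and six.

\section{Setup}\label{sec:setup}

Let $G=(V,E)$ be a finite simple graph. It is \textbf{$k$-connected} if it has more than $k$ vertices and stays connected whenever fewer than $k$ of them are deleted. A set of vertices is \textbf{connected} if it is empty or induces a connected subgraph. A \textbf{connected division} is a partition $(\alpha,\beta)$ of $V$ into two connected sets, the pieces of agents $A$ and $B$. We write $\alpha+z$ and $\alpha-z$ for $\alpha\cup\{z\}$ and $\alpha\setminus\{z\}$.

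A \textbf{valuation} is a function $v:V\to[0,\infty)$ with total $1$. A \textbf{share} is a vector $x\in[0,1]^V$, which records the fraction of each vertex going to $A$. For any $v:V\to\mathbb{R}$ we put $v(x)=\sum_z x_zv(z)$ and $v(\alpha)=v(\one_\alpha)$.

\begin{definition}
Let $\D_k$ be the set of shares $x$ for which there are a connected division $(\alpha,\beta)$ and a set $X$ of at most $k$ vertices, contained in $\alpha$ or in $\beta$, such that $x$ agrees with $\one_\alpha$ outside $X$.
\end{definition}

Thus a share in $\D_k$ arises from a connected division when one agent hands over fractions of at most $k$ of her vertices. The set $\D_k$ is a finite union of boxes, so it is compact.

\begin{definition}
A \textbf{tracing of $G$} is an ordering of $V$ in which every initial segment and every final segment is connected. Given a connected division $(\alpha,\beta)$, a vertex $z\in\beta$ is \textbf{movable} if $(\alpha+z,\beta-z)$ is also a connected division.
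\end{definition}

The word tracing is borrowed from \cite{HP}; our tracings are the bipolar numberings of \cite{Bi}. The next lemma is standard.

\begin{lemma}\label{movable}
Let $(\alpha,\beta)$ be a connected division of a 2-connected graph $G$.
\begin{enumerate}[(i)]
\item If $\alpha\neq\emptyset$ and $z\in\beta$, then every component of $\beta-z$ contains a movable vertex.
\item If $\beta\neq\emptyset$, then it contains a movable vertex.
\item The set $\alpha$ is an initial segment of a tracing of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use induction on the size of the component $C$. As $G-z$ is connected, some $z'\in C$ has a neighbour in $\alpha$. If $\beta-z'$ is connected, then $z'$ is movable. Otherwise, since $\beta\setminus C$ is connected, some component of $\beta-z'$ lies inside $C-z'$, and the induction hypothesis applies to it.

Part (ii) is clear if $\alpha=\emptyset$ or $|\beta|=1$, and otherwise follows from (i). For (iii), order $\beta$ by moving its vertices to $\alpha$ one at a time. Doing the same from $\alpha$ to $\beta$ orders $\alpha$ backwards.
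\end{proof}

\subsection{A remark on the circle}

Suppose that $G$ has a Hamiltonian cycle. Represent each vertex $z$ by an interval of length $v_A(z)$, and arrange these intervals around a circle in the order of the cycle. Every arc of length $t$ then gives a share in $\D_2$. A uniformly random arc covers each point with probability $t$, so its mean value for $B$ is $t$. As the arc can be rotated continuously, some arc is worth exactly $t$ to $B$.

If we use a tracing in place of a Hamiltonian cycle, then the averaging and the continuity survive. However, a segment from the middle of a tracing can have arbitrarily many components. In the next section we replace such segments by connected sets without changing their average.

\section{Two-terminal cakes}\label{sec:strands}

All vertex sets in this section lie in a fixed graph $G$.

\begin{definition}
A \textbf{strand} $(Z,a,b)$ consists of two distinct vertices $a,b$, its terminals, and a set $Z$ of other vertices, such that either $Z=\emptyset$ or the graph $G[Z+a+b]$ with the edge $ab$ added is 2-connected. A \textbf{tracing of the strand} is an ordering $z_1,\dots,z_m$ of $Z$ such that each $z_i$ has both an earlier and a later neighbour in the list $a,z_1,\dots,z_m,b$.
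\end{definition}

We will constantly use the following property of a tracing of a strand: every initial segment together with $a$ is connected, and so is every final segment together with $b$.

\begin{lemma}\label{decomp}
Let $(Z,a,b)$ be a strand with $Z\neq\emptyset$. Then $Z$ can be partitioned into a single vertex $c$, a set $K$, and sets $Q_u$ indexed by $u\in U=K+a+c$, such that:
\begin{enumerate}[(i)]
\item $(K,a,c)$ and all $(Q_u,u,b)$ are strands, possibly empty;
\item $U$ is connected, and $c$ has a neighbour in $Q_c+b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be $G[Z+a+b]$ with the edge $ab$ added. The graph $H-b$ is connected and has at least two vertices. Let $U$ be the vertex set of a block of $H-b$ containing $a$, so that $G[U]$ is 2-connected or a single edge. By the maximality of a block, each component of $H-b-U$ has exactly one neighbour in $U$. Let $Q_u$ be the union of the components whose neighbour is $u$.

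By Menger's theorem, each $z\in Q_u$ has paths in $H$ to $u$ and to $b$ that meet only in $z$. These paths stay inside $Q_u+u+b$. Hence $(Q_u,u,b)$ is a strand.

Since $H-a$ is connected, it contains a path from $U-a$ to $b$. Let $c$ be the last vertex of this path in $U$. The next vertex lies in $Q_c+b$. Finally, put $K=U-a-c$. Then $(K,a,c)$ is a strand because $U$ is a block.
\end{proof}

We now attach a \textbf{random tracing} to every strand. The definition is recursive, and there is nothing to do if $Z=\emptyset$. Otherwise fix a decomposition as in Lemma \ref{decomp}, and take independent random tracings of $K$ and of all the $Q_u$. Write the tracing of $K$ as $u_1,\dots,u_m$, and order $U$ as $a,u_1,\dots,u_m,c$. All initial and final segments of this ordering are connected. Consider the list
\begin{equation}\label{order}
[Q_a]\;\;\underbrace{u_1\,[Q_{u_1}]\;\cdots\;u_m\,[Q_{u_m}]}_{\text{the core}}\;\;c\;\;Q_c\;\;[Q_{u_m}]\;\cdots\;[Q_{u_1}]\;[Q_a].
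\end{equation}
For each $u\in U-c$ it offers two places for $Q_u$, an \textbf{early} one and a \textbf{late} one. Toss an independent fair coin, put the tracing of $Q_u$ in the place chosen, and leave the other place empty. We count $Q_c$ as late, with an empty early place immediately after $c$. By Lemma \ref{decomp}, every outcome is a tracing of $(Z,a,b)$. The construction uses finitely many coins and does not involve any valuations.

Next, give each $z\in Z$ a length $\ell(z)>0$ and an interval $I_z=[0,\ell(z)]$. A \textbf{selection} $W$ chooses a subinterval $W_z\subseteq I_z$ for every $z\in Z$, where intervals of length zero count as empty. Its length is $\sum_z|W_z|$, and its support is $\{z:W_z\neq\emptyset\}$. A tracing lays the intervals $I_z$ end to end, forming the \textbf{line} $[0,\ell(Z)]$ of the strand. For fixed $t>0$ and $0<s<\ell(Z)-t$, the \textbf{window} $J(s)$ is the selection cut out by $[s,s+t]$. A \textbf{score} is a function on selections of the form
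\[
F(W)=\sum_{z\in Z}F_z(W_z),
\]
where each $F_z$ is a bounded Borel function of the endpoints of $W_z$, with $F_z(\emptyset)=0$. We will eventually need only the scores $|W_z|$, but the induction requires general ones.

\begin{definition}
A set $\alpha\subseteq Z+a+b$ is \textbf{admissible} if it is connected, it contains at most one terminal, and every vertex of $Z\setminus\alpha$ is joined to a terminal by a path in $(Z+a+b)\setminus\alpha$.

If $\alpha$ contains the support of a selection $W$, then the \textbf{cost} of $(W,\alpha)$ is the total paid by the vertices $z\in\alpha$ as follows. A vertex pays $0$ if $W_z=I_z$, it pays $2$ if $W_z$ is a nonempty proper final segment of $I_z$, and it pays $1$ otherwise. In particular, a terminal in $\alpha$ pays $1$.
\end{definition}

The cost is an upper bound on the number of vertices of $\alpha$ that are not wholly selected.

\begin{lemma}\label{window}
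Fix a strand $(Z,a,b)$, positive lengths $\ell$, and $t>0$. For every outcome of the coins and all but finitely many $s\in(0,\ell(Z)-t)$, there are a selection $W(s)$ of length $t$, depending measurably on $s$, and an admissible set $\alpha(s)$ containing its support, such that:
\begin{enumerate}[(a)]
\item if $J(s)$ lies in a single $I_z$, then $W(s)=J(s)$ and $\alpha(s)=\{z\}$; otherwise each $W_z(s)$ is an initial or a final segment of $I_z$, possibly empty or whole;
\item the cost of $(W(s),\alpha(s))$ is at most $5$;
\item for every score $F$,
\[
\EE\int F(W(s))\,ds=\EE\int F(J(s))\,ds.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|Z|$.

\textbf{Base case:} An empty strand has no windows.

\textbf{Induction hypothesis:} The lemma holds for all smaller strands, with arbitrary positive lengths.

\textbf{Inductive step:} Use the notation of \eqref{order}, and discard the finitely many $s$ for which an end of the window is an endpoint of some $I_z$. We turn $J(s)$ into $W(s)$ in three steps. Each step preserves the length of the selection and the expected integral of every score, which will prove (c).

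\smallskip\noindent\emph{Step 1: flipping the ends.}
Let $u\in U-c$. Suppose that one end of the window lies in $Q_u$ and the other lies strictly between the two places of $Q_u$. If $Q_u$ is early, the window meets its line in a final segment, which we replace by the initial segment of the same length. If $Q_u$ is late, the window meets its line in an initial segment, which we replace by the final segment of the same length. In either case we call this end \textbf{flipped}. Do this for every $u$, and call the result $J^*(s)$.

Flips for different $u$ alter different coordinates, so their effects on a score add up. Fix $u$, and condition on all coins except the one that places $Q_u$. Let $d$ be the length of the part of the line between the two places; it does not depend on that coin. Let $P_y$ and $S_y$ be the initial and final segments of length $y$ of the line of $Q_u$. For either value of the coin, the windows flipped at $Q_u$ are parametrised at unit speed by the length $y$ that they have in $Q_u$, and $y$ ranges over
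\[
Y=\{y:\ 0<y<\ell(Q_u),\ \ 0<t-y<d\}.
\]
These flips therefore change $\int F\,ds$ by $\int_Y\bigl(F(P_y)-F(S_y)\bigr)\,dy$ if $Q_u$ is early, and by the negative of this if it is late. The expected change is zero.

\smallskip\noindent\emph{Step 2: windows inside the core.}
Condition on all coins except those used for the tracing of $K$. For $u\in K$, let $I'_u$ be $I_u$ followed by the line of $Q_u$ if $Q_u$ is early, and let $I'_u=I_u$ otherwise. The core is then the line of the strand $(K,a,c)$ for the lengths $|I'_u|$.

A selection $W'$ on $K$ with these lengths gives a selection $\Phi(W')$ on $Z$, as follows. If $W'_u$ is a final segment of $I'_u$ contained in the line of $Q_u$, take the initial segment of that line with the same length. Otherwise take $W'_u$ as it stands. If $J(s)$ lies in the core and $J'$ is the corresponding window of $K$, then $J^*(s)=\Phi(J')$. Replace this by $\Phi(W')$, where $(W',\alpha')$ is the pair that the induction hypothesis assigns to $J'$.

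The function $F\circ\Phi$ is a score on $K$, and the coins of $K$ are independent of those on which we conditioned. By (c) for $K$, the expected integral is unchanged.

\smallskip\noindent\emph{Step 3: windows inside a single $Q_u$.}
These windows were not changed in Step 1. By (a) for $K$, they were not changed in Step 2 either. Replace them by the selections that the induction hypothesis gives for $(Q_u,u,b)$. By (c) for $Q_u$, the expected integral is unchanged.

\smallskip
This defines $W(s)$. It remains to choose $\alpha=\alpha(s)$ and to check admissibility, (a) and (b). Let $T$ be the support of $W(s)$. There are five cases.

\case{i} \emph{The window lies in a single $Q_u$.}
Take the set $\alpha\subseteq Q_u+u+b$ given by the induction hypothesis. It is connected and satisfies (a) and (b). It contains at most one of $u,b$, and hence at most one of $a,b$. Every vertex of $Q_u\setminus\alpha$ is joined to $u$ or $b$ avoiding $\alpha$, so we need only consider the vertices outside $Q_u$.

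If $u\notin\alpha$, then the connected set $U$ avoids $\alpha$ and contains $a$, and each other $Q_{u'}$ is joined to $u'$. If $u\in\alpha$, then $b\notin\alpha$, and each other $Q_{u'}$ is joined to $b$. The vertices of $U$ before $u$ are then joined to $a$. Those after $u$ are joined to $c$, and through $Q_c$ to $b$.

\case{ii} \emph{The window lies in the core, but not in a single $Q_u$.}
Let $(W',\alpha')$ be as in Step 2, and put $\alpha=\alpha'\cup T$. By the definition of $\Phi$ and by (a) for $K$, the set $T$ meets each $Q_u$ in an initial segment, which is nonempty only if $u\in\alpha'$. Thus $\alpha$ is connected. It does not contain $b$, and each $Q_u\setminus\alpha$ is a final segment, so it is joined to $b$. Each vertex of $K\setminus\alpha$ is joined to $a$ or $c$ within $U\setminus\alpha$. If $c\notin\alpha$, then $c$ is joined to $b$ through $Q_c$, which avoids $\alpha$. Hence $\alpha$ is admissible.

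If the window lies in a single $I'_u$, then $\alpha'=\{u\}$ and $W(s)=J(s)$. This either lies in $I_u$, or consists of a final segment of $I_u$ and an initial segment of the line of $Q_u$. So (a) holds and the cost is at most $3$.

Otherwise every $W'_u$ is an initial or a final segment, which gives (a). We claim that the vertices of $Q_u+u$ together pay at most what $u$ paid in $(W',\alpha')$. This is clear if $u\in\{a,c\}$, or if $W'_u$ is empty or whole. A nonempty proper initial segment leaves at most one vertex partly selected, and that vertex pays $1$. For a nonempty proper final segment, $u$ paid $2$, and there are two possibilities. If the segment reaches into $I_u$, then only $u$ pays. If it does not, then it is flipped, so $u$ pays $1$ and at most one vertex of $Q_u$ pays $1$. This proves the claim, and (b) follows.

\smallskip
In the remaining cases the window lies neither in the core nor in a single $Q_u$. Therefore $W(s)=J^*(s)$, and (a) will be evident.

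\case{iii} \emph{$Q_a$ is early and contains the left end.}
The late place of $Q_a$ is the end of the line, so the left end is flipped and the right end is not. Deleting $Q_a$ from \eqref{order} leaves an ordering in which every vertex still has an earlier and a later neighbour, counting the terminals. The set $T$ consists of an initial segment of this ordering and an initial segment of $Q_a$. Hence $\alpha=T+a$ is connected, and all of $Z\setminus\alpha$ is joined to $b$. The cost is at most $3$.

\smallskip
If Case (iii) does not apply, the right end lies in $I_c$ or in a late set $Q_u$.

\case{iv} \emph{Case (iii) does not apply, and the right end is not flipped.}
If the right end lies in a late $Q_u$, then the window contains the early place of $Q_u$, and so $u\in T$. Wherever the right end lies, $T\cap U$ is thus a nonempty final segment of $U$. By the nesting of the places in \eqref{order}, the window reaches the late place of a set $Q_{u'}$ only if $u'\in T$.

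The left end lies either in some $I_{u'}$, or in an early $Q_{u'}$, where $u'\in K$ is the vertex just before the segment $T\cap U$. In the first situation put $\alpha=T$. In the second, the left end is flipped, and we put $\alpha=T+u'$. In both, $\alpha$ meets $U$ in a final segment, and it meets each $Q_w$ in an initial segment that is nonempty only if $w\in\alpha$. So $\alpha$ is connected and contains no terminal. The set $U\setminus\alpha$ is joined to $a$, and every $Q_w\setminus\alpha$ is joined to $b$. The left end costs at most $2$ and the right end at most $1$.

\case{v} \emph{The right end lies in a late $Q_u$ and is flipped.}
Here $u\neq c$, and the left end lies after the early place of $Q_u$. If the left end lies in an early $Q_{u'}$, then $u'$ comes after $u$, so the window contains the late place of $Q_{u'}$. Thus the left end is never flipped. It follows that $T$ meets $U$ and each $Q_w$ in a final segment, possibly empty. Moreover, if $w\in T\cap U$, then $w$ comes after $u$, so both places of $Q_w$ lie in the window and $Q_w\subseteq T$.

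Put $\alpha=T+b$. Each $T\cap Q_w$ is joined to $b$ within $\alpha$. If $T\cap U$ is nonempty, it is joined to $b$ through $c$ and $Q_c$. So $\alpha$ is connected. The set $U\setminus\alpha$ is an initial segment containing $a$. Each nonempty $Q_w\setminus\alpha$ is an initial segment, so it is joined to $w$, which lies in $U\setminus\alpha$. Hence $\alpha$ is admissible. The terminal $b$ pays $1$ and each end costs at most $2$, for a total of at most $5$.

\smallskip
This exhausts the cases and completes the induction.
\end{proof}

\section{2-connected cakes}\label{sec:two}

Closing the line into a circle gives the lottery described in the introduction.

\begin{theorem}\label{lottery}
Let $G$ be 2-connected, let $v_A$ be a valuation, and let $t\in[0,1]$. Then the constant share $t\one_V$ is a convex combination of shares $x\in\D_5$ with $v_A(x)=t$.
\end{theorem}

\begin{proof}
We may assume $0<t<1$. Suppose first that $v_A$ is positive on every vertex. Choose an edge $pq$, and add two new vertices: $a$, adjacent only to $p$, and $b$, adjacent only to $q$. Then $(V,a,b)$ is a strand in the enlarged graph. Give it the lengths $\ell=v_A$.

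If $\alpha$ is admissible, then $\alpha\cap V$ is connected, because $a$ and $b$ are leaves. Every vertex of $V\setminus\alpha$ is joined to $p$ or $q$ within $V\setminus\alpha$. As $pq$ is an edge, $V\setminus\alpha$ is connected too. So admissible sets give connected divisions of $G$.

Let $W$ and $\widetilde W$ be given by Lemma \ref{window} for the window lengths $t$ and $1-t$. Toss the coins, choose $s\in(0,1)$ uniformly and independently, and put
\[
x_z=\begin{cases}
|W_z(s)|/\ell(z)&\text{if }s<1-t,\\[2pt]
1-|\widetilde W_z(s+t-1)|/\ell(z)&\text{if }s>1-t.
\end{cases}
\]
Almost surely $v_A(x)=t$, and $x\in\D_5$ by part (b) of the lemma. By part (c), $\EE x_z$ does not change if we replace $W$ and $\widetilde W$ by the original windows. After that replacement, $x_z$ is the fraction of $I_z$ covered by the arc $[s,s+t]$ of the circle $\mathbb{R}/\mathbb{Z}$. Hence $\EE x_z=t$ for every $z$. It follows that $t\one_V$ lies in the convex hull of the compact set $\{x\in\D_5:v_A(x)=t\}$.

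A general $v_A$ is a limit of positive valuations. By Carath\'eodory's theorem, each of these has a convex combination with $|V|+1$ terms. Since $\D_5$ is compact, the terms and their coefficients converge along a subsequence, and the limit is the required combination.
\end{proof}

\begin{corollary}\label{prop}
On a 2-connected graph, two agents with arbitrary valuations and entitlements have a connected division with the following property. One agent values her piece at no less than her entitlement, and the other does so after at most five vertices are added to his piece.
\end{corollary}

\begin{proof}
By Theorem \ref{lottery}, some $x\in\D_5$ has $v_A(x)=t$ and $v_B(x)\le t$. Take $(\alpha,\beta)$ and $X$ from the definition of $\D_5$. If $X\subseteq\alpha$, then $v_A(\alpha)\ge t$ and $v_B(\beta\cup X)\ge1-t$. If $X\subseteq\beta$, then $v_B(\beta)\ge1-t$ and $v_A(\alpha\cup X)\ge t$.
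\end{proof}

\begin{example}
Connectedness of $G$ is not enough. On a path with $5m$ vertices, let $v_A$ be uniform, let $v_B$ be uniform on the middle $m$ vertices, and take $t=4/5$. In a connected division, either $v_B(\beta)=0$ or $v_A(\alpha)<3/5$. So one agent falls short by at least $1/5$, while no vertex is worth more than $1/m$.
\end{example}

For continuous cakes the error disappears. A \textbf{continuous graphical cake} $\Gamma$ is a finite graph with at least one edge, whose edges are regarded as intervals. Its valuations are non-atomic Borel probability measures. As in \cite{ESS,BHS}, we require the two pieces to be disjoint, so that each junction has a single owner.

\begin{theorem}\label{continuous}
Let $\Gamma$ be a connected continuous graphical cake. A weighted proportional division of $\Gamma$ into two disjoint connected pieces exists for all valuations and entitlements if and only if no point of $\Gamma$ disconnects it.
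\end{theorem}

\begin{proof}
Suppose that $\Gamma$ has no cut point, and let $0<t<1$. After subdividing, we may take its underlying graph to be simple and 2-connected. Cut the edges into open segments worth at most $\varepsilon$ to each agent. These segments and their endpoints, joined by incidence, form a 2-connected graph. Corollary \ref{prop} then partitions $\Gamma$ into two connected pieces that fall short of the entitlements by at most $5\varepsilon$.

In such a partition, each closed edge consists of at most three intervals with alternating owners. Indeed, an interval that avoids both ends of the edge must be its owner's whole piece. Let $\varepsilon\to0$ along a sequence on which the owners of the vertices and the pattern on each edge are constant, and the cut positions converge. Use the limiting cuts, and keep the owner of each vertex. An interval at the end of an edge may shrink to a vertex, which does not affect connectedness. A middle interval does not shrink to a point, because its value tends to at least $\min(t,1-t)$. The limiting pieces are therefore connected, and by non-atomicity they are weighted proportional.

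Conversely, let $z$ be a cut point. Take two short open segments ending at $z$ and lying in different components of $\Gamma\setminus\{z\}$. Let each segment be worth $1/2$ to both agents, with $v_A$ uniform on it and $v_B$ uniform on its middle fifth. Take $t=2/5$. To obtain $3/5$, agent $B$ must meet both segments, so he owns $z$. The piece of $A$ then meets only one segment, in a single interval. This interval must cover four fifths of the segment, so it contains the middle fifth. That leaves $B$ at most $1/2$, a contradiction.
\end{proof}

\section{3-connected cakes}\label{sec:three}

To pass from proportionality to consensus, we need a substitute for rotating an arc. The following lemma provides it. It is a close relative of the fact that the bipolar orientations of a 3-connected graph are linked by reversals of single edges \cite{FOR}; we give a direct proof.

\begin{lemma}\label{swaps}
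Any two tracings of a 3-connected graph are linked by a sequence of tracings, each obtained from the previous one by swapping two consecutive vertices.
\end{lemma}

\begin{proof}
Use downward induction on the length of the initial list that the two tracings have in common. There is nothing to prove if they are equal. Otherwise fix that list, let $\alpha$ be its vertex set, and let $\beta=V\setminus\alpha$.

By Lemma \ref{movable}(ii), for each movable $p\in\beta$ the list followed by $p$ extends to a tracing. By induction, all these extensions are linked to one another. Call two movable vertices $p,q$ \emph{compatible} if $(\alpha+p+q,\beta-p-q)$ is a connected division. In that case some extension by $p,q$ and some extension by $q,p$ differ by one swap. It is therefore enough to show that the equivalence relation generated by compatibility has only one class.

If $\alpha=\emptyset$, then every vertex is movable, and adjacent vertices are compatible by 3-connectivity. So assume $\alpha\neq\emptyset$. Movable vertices $p,q$ are now compatible exactly when $\beta-p-q$ is connected. Suppose that there are several classes. Choose $p,q$ in different classes, and a component $C$ of $\beta-p-q$, with $|C|$ as small as possible.

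The set $\beta-p-q$ has at least two components. Each is adjacent to both $p$ and $q$, because $\beta-p$ and $\beta-q$ are connected. Hence $\beta\setminus C$ is connected, and it stays connected when either $p$ or $q$ is removed. Since $G-p-q$ is connected, some $z'\in C$ has a neighbour in $\alpha$. If $z'$ is not movable, then some component of $\beta-z'$ lies in $C$, and it contains a movable vertex by Lemma \ref{movable}(i). Either way, $C$ contains a movable vertex $z$.

One of $p,q$, say $p$, is not in the class of $z$. Thus $\beta-p-z$ is disconnected. As $(\beta\setminus C)-p$ is connected, some component of $\beta-p-z$ lies in $C-z$. This contradicts the choice of $C$.
\end{proof}

We can now prove the main result. The second agent's values are allowed to have either sign.

\begin{theorem}\label{main}
Let $G$ be 3-connected, let $v_A$ be a valuation, let $v_B:V\to\mathbb{R}$ be any function, and let $t\in[0,1]$. Then there is a share $x\in\D_6$ with
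\[
v_A(x)=t\qquad\text{and}\qquad v_B(x)=t\,v_B(V).
\]
In particular, if $v_B$ is also a valuation, there is a connected division $(\alpha,\beta)$ with
\[
|v_P(\alpha)-t|\le 6\max_{z\in V}v_P(z)\qquad\text{for }P=A,B.
\]
\end{theorem}

\begin{proof}
We may assume $0<t<1$. As $\D_6$ is compact, we may also assume that $v_A$ is positive on every vertex. Put
\[
\mathcal L=\{x\in\D_6:v_A(x)=t\}.
\]
By Theorem \ref{lottery}, the set $\mathcal L\cap\D_5$ contains a share with $v_B(x)\le t\,v_B(V)$ and a share with $v_B(x)\ge t\,v_B(V)$. By the Intermediate Value Theorem, it suffices to show that $\mathcal L\cap\D_5$ lies in one path component of $\mathcal L$.

For a tracing $\pi$ of $G$, let $y(\pi)$ be the share obtained by taking vertices in the order $\pi$, the last one fractionally, until their value for $A$ is $t$. Suppose that $\pi'$ arises from $\pi$ by swapping the two vertices $p,q$ that follow an initial segment $\gamma$. Then $y(\pi)=y(\pi')$ unless $v_A(\gamma)<t<v_A(\gamma+p+q)$. In that case both shares agree with $\one_{\gamma+p+q}$ outside $\{p,q\}$, so the line segment between them lies in $\mathcal L$. By Lemma \ref{swaps}, all the shares $y(\pi)$ lie in one path component of $\mathcal L$.

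Now let $x\in\mathcal L\cap\D_5$, with connected division $(\alpha,\beta)$ and exceptional set $X$. Suppose first that $X\subseteq\alpha$, so that $v_A(\alpha)\ge t$. By Lemma \ref{movable}(iii), $\alpha$ is an initial segment of a tracing $\pi$. Let $p$ be its last vertex. Let $\Delta$ be the set of shares that are worth $t$ to $A$ and agree with $\one_\alpha$ outside $X+p$. This is a convex subset of $\mathcal L$ containing $x$.

If $v_A(\alpha-p)\le t$, then $\Delta$ contains $y(\pi)$. Otherwise
\[
v_A\bigl(\alpha\setminus(X+p)\bigr)\le t<v_A(\alpha-p),
\]
so $\Delta$ contains a share $x'$ with $x'_p=0$. This share agrees with $\one_{\alpha-p}$ outside $X-p$, and we repeat the argument with $x'$, $\alpha-p$ and $X-p$. The initial segment gets shorter each time, so we eventually reach $y(\pi)$.

If $X\subseteq\beta$, apply the same argument to $\one_V-x$, the piece $\beta$ and the ratio $1-t$, and then take complements. This joins $x$ to $y(\pi)$ for the reversed tracing $\pi$.
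\end{proof}

In the terminology of \cite{SYZ}, we obtain doubly balanced connected partitions with parts of any prescribed sizes.

\begin{corollary}
Let $G$ be 3-connected, let $w:V\to\mathbb{R}$, and let $0\le k\le|V|$ be an integer. There is a connected division $(\alpha,\beta)$ with
\[
|\alpha|=k\qquad\text{and}\qquad\Bigl|w(\alpha)-\frac{k}{|V|}\,w(V)\Bigr|\le12\max_{z\in V}|w(z)|.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $v_A$ uniform, $v_B=w$ and $t=k/|V|$. This gives a connected division whose first piece has size within $6$ of $k$, and weight within $6\max|w|$ of the target. Make that piece an initial segment of a tracing, and pass to the initial segment of size $k$. This changes at most six vertices.
\end{proof}

We finish with two examples that mark the limits of Theorem \ref{main}. The first, which is essentially the series-parallel example of \cite{SYZ}, shows that 2-connectivity is not enough.

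\begin{example}
Join two vertices $p,q$ by three paths, each with $2m$ inner vertices. Let $v_A$ be uniform on all inner vertices, and let $v_B$ be uniform on the $3m$ inner vertices nearer to $p$. Take $t=1/2$, and suppose that a connected division has $\delta=|v_A(\alpha)-1/2|<1/18$.

Each piece is worth more than $1/3$ to $A$, so each contains one of $p,q$. By exchanging the pieces we may assume $p\in\alpha$. Then $\alpha$ contains an initial fraction $y_i$ of the inner vertices of the $i$th path, and
\[
v_B(\alpha)-v_A(\alpha)=\frac13\sum_{i=1}^3\min(y_i,1-y_i)\ge\frac13\operatorname{dist}(y_1+y_2+y_3,\mathbb{Z})=\frac16-\delta .
\]
Hence $v_B(\alpha)-1/2\ge1/6-2\delta>1/18$. Every connected division therefore has an error of at least $1/18$ for one of the agents, however large $m$ is.
\end{example}

\begin{example}
For three valuations, no fixed connectivity $k$ suffices for all ratios. Take $3m$ columns of $k$ vertices each, and join two vertices if they lie in the same column or in consecutive columns. This graph is $k$-connected. Let the three valuations be uniform on the first, middle and last $m$ columns, and take $t=1/(2k)$.

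A connected set that misses the first or the last $m$ columns has value $0$ for one agent. Any other connected set meets every middle column, so it is worth at least $2t$ to the second agent. Some agent thus has an error of at least $1/(2k)$, while no vertex is worth more than $1/(km)$.
\end{example}

\begin{remark}
For $t=1/2$, the error in \cite{SYZ} is only the weight of one vertex. We leave open whether every 3-connected graph has a connected division with $|v_P(\alpha)-t|\le\max_zv_P(z)$ for both agents and any given $t$. We also leave open whether the division in Theorem \ref{main} can be found in deterministic polynomial time.
\end{remark}

\end{document}
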